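# An Edge Theorem for Local Dissipativity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous piecewise affine (CPA) storage functions certify local dissipativity through a matrix inequality that is imposed at the vertices of a triangulation and tightened by an error bound. Existing error bounds are only sufficient. We ask whether a linear matrix inequality (LMI) can be *lossless*: feasible exactly when the matrix inequality holds on a simplex for every system with the given vertex values and second-derivative bounds on that simplex. Suppose each function has one bound for all its second partial derivatives. We prove that checking the edges is then enough on every planar triangle and, in every dimension, on the standard triangulation, its bisection refinements, and the fan triangulation. This gives lossless LMIs for QSR dissipativity with $Q\prec0$. Their number per simplex is quadratic in the state dimension $n$ and exponential in the input and output dimensions. On arbitrary simplices, the same LMIs are valid once the derivative bounds are multiplied by $2n/(n+1)$. Conversely, for any simplex and any compact, convex, symmetric set of admissible Hessians, if the edge LMIs are not lossless then no LMI is, already for $10\times10$ inequalities.

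## 1 Introduction

Dissipativity describes a system by an inequality between stored and supplied energy [4,5], and such descriptions of subsystems can be combined to prove stability of a network [6]. For a nonlinear system, the inequality must be verified at a continuum of states. A computational method therefore needs a rule that replaces infinitely many constraints by finitely many. Any conservatism in that rule passes into the computed gain or conic sector.

CPA methods triangulate the state space and add an error term to the inequality at each vertex. Scalar error terms were developed for Lyapunov functions in [7,8,9]. The approach was adapted to the $\mathcal L_2$ gain in [3] and made convex in [2]. Strong and Bridgeman [1] extended it to QSR dissipativity, using an LMI error bound derived from Taylor's theorem and Young's relation. On each simplex, their constraints use only the values of the dynamics at the vertices and bounds on the second partial derivatives. They use two error bounds, because the one they prefer elsewhere does not vanish at the origin. This raises the question studied here: *is there a best error bound for this information, and is it an LMI?*

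There is reason to expect a negative answer. Sharp pointwise bounds for linear interpolation are known [10], but they are quadratic in the state and lead to a nonconvex matrix inequality over the simplex. Such inequalities are usually treated by hierarchies that are exact only asymptotically [11]. Even for a scalar quadratic, nonnegativity on a simplex is the copositivity problem. It is co-NP-complete [12] and has no LMI description once there are five vertices [13].

### Contributions

Section 3 shows that a lossless LMI nevertheless exists on the usual triangulations, for derivative bounds of the kind used in [1]. The reason is an edge theorem: if some function consistent with the data violates the inequality in the simplex, then some consistent quadratic violates it on an edge. The name is borrowed from the result on polytopes of polynomials in [14]. On arbitrary simplices, we show that the edge LMIs lose at most a factor $2n/(n+1)$ in the derivative bounds.

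Section 4 applies this to QSR dissipativity. Section 5 proves that the edge LMIs are lossless whenever any LMI is lossless for $10\times10$ inequalities. In particular, bounding Hessians in the spectral norm rules out lossless LMIs on every simplex of dimension $n\ge2$. Section 6 gives systems for which the edge LMIs return the exact gain on the coarsest standard triangulation, while the constraints of [1] return it on no triangulation.

Throughout, "lossless" refers to the information on one simplex. Data from neighboring simplices, or a formula for the dynamics, may certify more.

### Notation

Let $\mathbb S^d$ be the real symmetric $d\times d$ matrices, and let $\mathrm{He}(X)=X+X^\top$. The elements of a vector $x$ are $x^{(a)}$, the unit vectors are $e_a$, and $\mathbf 1$ is the vector of ones. For an $n$-simplex $\sigma=\mathrm{co}\{x_j\}_{j=0}^n\subset\mathbb R^n$, the barycentric coordinates of $x\in\sigma$ are $\lambda_j=\lambda_j(x)$. A face is the convex hull of a nonempty set of vertices, and an edge is a face with two vertices.

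## 2 Problem Statement and Background

### 2.1 Local dissipativity

Consider the system and supply rate
$$\dot x=f(x)+G(x)u,\qquad y=h(x)+J(x)u,\qquad w=y^\top Qy+2y^\top Su+u^\top Ru,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Let $\Omega$ be a compact neighborhood of the origin that is positively invariant under all sufficiently small inputs. As in [1], the system is *locally QSR dissipative* on $\Omega$ if, for each $x(0)\in\Omega$, the integral $\int_0^Tw\,dt$ is bounded below over all $T\ge0$ and all inputs that keep the state in $\Omega$.

For $Q\prec0$, a Schur complement shows that $\nabla V^\top(f+Gu)\le w$ holds for all $u$ if and only if
$$M(x)=\begin{bmatrix}\nabla V^\top f&\tfrac12\nabla V^\top G-h^\top S&h^\top\\ *&-R-\mathrm{He}(S^\top J)&J^\top\\ *&*&Q^{-1}\end{bmatrix}\preceq0.\tag{2}$$
If $V$ is CPA, then $\nabla V$ is constant on each simplex. There, $M$ is an affine function of the elements of $f,G,h,J$ with constant coefficients.

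### 2.2 Error bounds

A *curvature set* is a nonempty, compact, convex set $\mathcal K\subset\mathbb S^n$ with $\mathcal K=-\mathcal K$. The derivative bounds in [1] are multiples of
$$\mathcal K_\infty=\{H\in\mathbb S^n:\ |H_{ab}|\le1\ \text{for all }a,b\}.$$
We also use $\mathcal K_2=\{H\in\mathbb S^n:\|H\|_2\le1\}$.

Given $\sigma$ and $\mathcal K$, a *remainder* is a function $\zeta\in\mathcal C^2(\sigma)$ that vanishes at the vertices and has its Hessian in $\mathcal K$ throughout $\sigma$. A function has its Hessian in $\beta\mathcal K$ exactly when it equals its affine interpolant plus $\beta$ times a remainder.

**Definition 1.** Let $E_1,\dots,E_\nu\in\mathbb S^d$. Vertex values $M_0,\dots,M_n\in\mathbb S^d$ are *safe* if
$$\sum_{j=0}^n\lambda_j(x)M_j+\sum_{k=1}^\nu\zeta_k(x)E_k\preceq0\tag{3}$$
for all $x\in\sigma$ and all remainders $\zeta_1,\dots,\zeta_\nu$. An LMI in $M_0,\dots,M_n$ and finitely many auxiliary variables is *lossless* if it is feasible exactly for the safe vertex values.

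Define
$$q(x)=\sup_{\zeta\ \text{remainder}}\zeta(x),\qquad \ell_{ij}^2=\max_{H\in\mathcal K}(x_i-x_j)^\top H(x_i-x_j),\qquad \kappa(v)=\sum_{k=1}^\nu|v^\top E_kv|.$$
For $\mathcal K_\infty$ we have $\ell_{ij}=\|x_i-x_j\|_1$. Since the negative of a remainder is a remainder, safety is equivalent to
$$\sum_j\lambda_j(x)\,v^\top M_jv+\kappa(v)q(x)\le0\qquad\text{for all }x\in\sigma,\ v\in\mathbb R^d.\tag{4}$$

Two tools are needed. The upper bound in the first is a form of Waldron's estimate [10]. The second is a standard consequence of matrix spectral factorization.

**Lemma 2.** *For each $H\in\mathcal K$, the quadratic*
$$b_H(x)=\tfrac12\sum_{i<j}\lambda_i\lambda_j(x_i-x_j)^\top H(x_i-x_j)$$
*is a remainder with Hessian $-H$. Moreover,*
$$0\le q(x)\le\tfrac12\sum_{i<j}\lambda_i\lambda_j\ell_{ij}^2,\tag{5}$$
*and on each edge the upper bound is attained by some $b_H$. Finally, $q$ is continuous and $q+\frac L2\|x\|_2^2$ is convex, where $L=\max_{H\in\mathcal K}\|H\|_2$.*

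**Proof.** For any vectors $g_j$,
$$\sum_j\lambda_jg_j^\top(x_j-x)=\sum_{i<j}\lambda_i\lambda_j(g_i-g_j)^\top(x_i-x_j).\tag{6}$$
Taking $g_j=Hx_j$ gives $2b_H=\sum_j\lambda_jx_j^\top Hx_j-x^\top Hx$, which proves the first claim.

For a remainder $\zeta$, take $g_j=\nabla\zeta(x+t(x_j-x))$. The mean value theorem gives $(g_i-g_j)^\top(x_i-x_j)\ge-t\ell_{ij}^2$. The left side of (6) integrates over $t\in[0,1]$ to $-\zeta(x)$, which proves (5). On an edge, equality is attained by $b_H$ with $H$ attaining $\ell_{ij}$.

Each $\zeta+\frac L2\|x\|_2^2$ is convex, and so is their supremum. Taylor's theorem gives $|\nabla\zeta(x_0)^\top(x_j-x_0)|\le\frac12\ell_{0j}^2$. Hence the remainders have uniformly bounded gradients, and $q$ is Lipschitz. ∎

**Lemma 3.** *Let $A,B,C\in\mathbb S^d$. Then $(1-t)A+tB+t(1-t)C\preceq0$ for all $t\in[0,1]$ if and only if some $X\in\mathbb R^{d\times d}$ satisfies*
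$$\begin{bmatrix}A&X\\X^\top&B\end{bmatrix}\preceq0,\qquad A+B+C\preceq\mathrm{He}(X).$$

**Proof.** The expression equals $(1-t)^2A+t(1-t)(A+B+C)+t^2B$, so the LMIs are sufficient. Conversely, substituting $t/(1-t)=\tau^2$ shows that $-A-\tau^2(A+B+C)-\tau^4B\succeq0$ for all real $\tau$. A real symmetric matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ equals $F^\top F$ for a real rectangular matrix polynomial $F$ [18]. Here $F=F_0+\tau F_1+\tau^2F_2$, and comparing coefficients shows that $X=-F_0^\top F_2$ is feasible. ∎

## 3 Lossless error bounds

### 3.1 Edge LMIs

**Definition 4.** The pair $(\sigma,\mathcal K)$ has the *edge property* if every affine function $a$ with $a\ge q$ on the edges of $\sigma$ satisfies $a\ge q$ on $\sigma$.

For $r,r'\ge0$, the infimum of $r^2/t+r'^2/(1-t)$ over $0<t<1$ is $(r+r')^2$. By Lemma 2, an affine function therefore satisfies $a\ge q$ on the edges if and only if
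$$a(x_j)=\tfrac12r_j^2,\quad\text{where } r_j\ge0\ \text{ and }\ r_i+r_j\ge\ell_{ij}\ \text{ for all }i\ne j.\tag{7}$$

**Theorem 5.** *Let $\mathcal E\subset\mathbb S^d$ be a finite set with $\max_{E\in\mathcal E}v^\top Ev=\kappa(v)$ for all $v$, for example $\mathcal E=\{\sum_k\pm E_k\}$. For $\vartheta\ge1$, consider the edge LMIs*
$$\begin{bmatrix}M_i&X_{ij}^E\\ *&M_j\end{bmatrix}\preceq0,\qquad M_i+M_j+\frac\vartheta2\ell_{ij}^2E\preceq\mathrm{He}(X_{ij}^E),\qquad i<j,\ E\in\mathcal E,\tag{8}$$
*in the auxiliary variables $X_{ij}^E\in\mathbb R^{d\times d}$.*

*(a) If (8) is infeasible for $\vartheta=1$, then quadratic remainders violate (3) at a point of an edge.*

*(b) If $(\sigma,\mathcal K)$ has the edge property, then (8) with $\vartheta=1$ is lossless.*

*(c) For every $\sigma$ and $\mathcal K$, feasibility with $\vartheta=2n/(n+1)$ implies safety. This constant cannot be lowered for the regular simplex with $\mathcal K_2$.*

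The proof reduces each claim to a scalar statement by fixing a test vector $v$. The constant in (c) is the one familiar from Jung-type covering theorems.

**Proof.** Let $a_v(x)=-\sum_j\lambda_jv^\top M_jv$. By Lemmas 2 and 3, (8) is feasible if and only if
$$a_v\ge\vartheta\kappa(v)q\quad\text{on the edges, for every }v.\tag{9}$$

(a) If (9) fails on the edge $x_ix_j$, take $\zeta_k=\mathrm{sign}(v^\top E_kv)\,b_H$ with $H$ attaining $\ell_{ij}$.

Now assume (9). If $\kappa(v)=0$, then $a_v\ge0$ at the vertices and hence on $\sigma$, so (4) holds for that $v$. Otherwise $a=a_v/(\vartheta\kappa(v))$ satisfies (7), and we must show $q\le\vartheta a$ on $\sigma$.

(b) For $\vartheta=1$ this is the edge property. Necessity of (8) follows from (a).

(c) Let $z_j=\lambda_jr_j$. The Cauchy–Schwarz inequality gives both $(\sum z_j)^2\le(n+1)\sum z_j^2$ and $(\sum z_j)^2\le\sum\lambda_jr_j^2=2a$. By (5) and (7),
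$$2q\le\sum_{i<j}\lambda_i\lambda_j(r_i+r_j)^2=2a+\Big(\sum_jz_j\Big)^2-2\sum_jz_j^2\le2a+\frac{n-1}{n+1}\,2a=2\vartheta a.$$
For sharpness, take unit edges, $\mathcal K_2$, $d=\nu=1$, $E_1=1$ and $M_j=-\vartheta/8$. Then (9) holds, while $b_I=n/(4(n+1))$ at the centroid. Safety thus requires $\vartheta\ge2n/(n+1)$. ∎

### 3.2 The edge theorem

Let $\mathrm{box}(x,x')$ be the smallest axis-parallel box containing $x$ and $x'$. Each of its points $z$ satisfies $\|x-z\|_1+\|z-x'\|_1=\|x-x'\|_1$.

**Definition 6.** A simplex is *boxed* if each of its points $z$ lies in $\mathrm{box}(x_i,x_j)$ for some vertices $x_i,x_j$ of the smallest face containing $z$. It is *monotone* if its vertices can be ordered so that each coordinate is nondecreasing or nonincreasing along the order.

**Theorem 7 (Edge theorem).** *If $\sigma$ is boxed, then $(\sigma,\mathcal K_\infty)$ has the edge property. Hence (8), with $\vartheta=1$ and $\ell_{ij}=\|x_i-x_j\|_1$, is lossless for all $d$ and all $E_1,\dots,E_\nu$.*

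The bounds in [1] expand about a vertex or an arbitrary point. This proof expands about the point of worst violation, where the linear term vanishes.

**Proof.** Let $a$ satisfy (7). Suppose that, for some remainder $\zeta$, the function $\phi=\zeta-a$ has a positive maximum over $\sigma$, attained at $z$. Let $F$ be the smallest face containing $z$. Then $z$ lies in the relative interior of $F$, so the derivatives of $\phi$ along $F$ vanish at $z$. For each vertex $x_j$ of $F$, Taylor's theorem gives
$$-\tfrac12r_j^2=\phi(x_j)\ge\phi(z)-\tfrac12\|x_j-z\|_1^2,$$
so $r_j<\|x_j-z\|_1$. Choose vertices of $F$ with $z\in\mathrm{box}(x_i,x_j)$. Then $r_i+r_j<\|x_i-x_j\|_1$, contradicting (7). ∎

The *standard triangulation* of mesh $\Delta$ [9] consists of the simplices with vertices
$$x_j=\Delta\,\Sigma\,(z+e_{\pi(1)}+\dots+e_{\pi(j)}),\qquad j=0,\dots,n.$$
Here $z$ is a nonnegative integer vector, $\pi$ is a permutation, and $\Sigma$ is a diagonal sign matrix. The *fan triangulation* [9] consists of standard simplices and of standard simplices whose first vertex has been replaced by the origin. All of these are monotone.

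**Lemma 8.** *The following simplices are boxed:*

*(a) every monotone simplex;*

*(b) every triangle in $\mathbb R^2$;*

*(c) every simplex obtained from a standard simplex by repeated Maubach bisection [15].*

**Proof.** (a) Each face lies in the box of its first and last vertices.

(b) Points of an edge lie in the box of that edge, so let $z$ be interior. The coordinatewise median $\bar x$ of the three vertices lies in all three boxes. Follow a ray from $\bar x$ through $z$ until it leaves the triangle, at a point $z'$ of some edge $x_ix_j$. Then $z$ lies between $\bar x$ and $z'$, and both belong to the convex set $\mathrm{box}(x_i,x_j)$.

(c) See Appendix A. ∎

For scalar inequalities, such as those used for Lyapunov functions, all valid error terms can now be listed.

**Corollary 9.** *Let $\sigma$ be boxed, $\beta>0$, and $\delta_0,\dots,\delta_n\ge0$. The conditions $\phi(x_j)+\delta_j\le0$ imply $\phi\le0$ on $\sigma$, for every $\phi\in\mathcal C^2(\sigma)$ with second partial derivatives bounded by $\beta$, if and only if*
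$$\sqrt{\delta_i}+\sqrt{\delta_j}\ge\sqrt{\beta/2}\,\|x_i-x_j\|_1\qquad\text{for all }i<j.$$
*If $\sigma$ is monotone in the order $x_0,\dots,x_n$, and $s_j=\|x_j-x_0\|_1$, then the minimal valid error terms are exactly*
$$\delta_j=\tfrac\beta2(s_j-\tau)^2,\qquad 0\le\tau\le s_n.\tag{10}$$

**Proof.** The first claim is Theorem 7 together with (7). For the second, write $\delta_j=\frac\beta2r_j^2$ and note that $\|x_i-x_j\|_1=|s_i-s_j|$. The condition says that the intervals $[s_j-r_j,s_j+r_j]$ meet pairwise. Equivalently, they share a point $\tau$, which can be taken in $[0,s_n]$. Different values of $\tau$ in (10) are incomparable, since they all give $r_0+r_n=s_n$. ∎

On a standard simplex, the terms compare as follows, in units of $\beta\Delta^2/2$.

| Case | Earlier term | Term from (10) | Ratio at most |
|---|---|---|---|
| Away from the origin [1,2] | $n\max(j,n-j)$ | $(j-n/2)^2$ | $1/4$ |
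| Vanishing at $x_0$ [1,8] | $n\sqrt j(\sqrt n+\sqrt j)$ | $j^2$ | $1/2$ |
| Vanishing at $x_0$ [7] | $j(n+j)$ | $j^2$ | $1/2$ |

No fixed choice of error terms is best, since the members of (10) are incomparable. The edge LMIs leave the choice to the optimizer, so simplices at the origin need no separate rule.

## 4 Local dissipativity analysis

### 4.1 Storage function conditions

Let $\mathcal T$ triangulate a compact set $\mathcal X\supseteq\Omega$, with $f,G,h,J\in\mathcal C^2(\sigma)$ for each $\sigma\in\mathcal T$. Fix $\sigma$, and suppress the dependence of the following quantities on it. As in [1, Theorem 12], let the second partial derivatives on $\sigma$ be bounded in absolute value by

- $\beta$ for the elements of $f$,
- $\mu_k$ for the elements of column $k$ of $G$,
- $\rho_a$ for $h^{(a)}$, and
- $\theta$ for the elements of $J$.

Call a $\mathcal C^2$ system on $\sigma$ *consistent* if it obeys these bounds and agrees with (1) at the vertices. For a scalar $l\ge0$, let $\mathcal E(l)$ consist of the matrices
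$$\begin{bmatrix}l\beta&\tfrac12l\hat g^\top-\hat h^\top S&\hat h^\top\\ *&-\mathrm{He}(S^\top\hat J)&\hat J^\top\\ *&*&0\end{bmatrix},\qquad \hat g^{(k)}=\pm\mu_k,\quad \hat h^{(a)}=\pm\rho_a,\quad \hat J_{ak}=\pm\theta,\tag{11}$$
with all signs chosen independently.

**Theorem 10.** *Let $Q\prec0$ and let $V$ be CPA on $\mathcal T$. For $\sigma\in\mathcal T$, let $M_j$ be the matrix in (2) at the vertex $x_j$, evaluated with the gradient $\nabla V_\sigma$. Consider the constraints*
$$\|\nabla V_\sigma\|_1\le l,\qquad\text{(8) holds with }\mathcal E=\mathcal E(l)\text{ and }\ell_{ij}=\|x_i-x_j\|_1,\tag{12}$$
*where $\vartheta=1$ if $\sigma$ is boxed and $\vartheta=2n/(n+1)$ otherwise.*

*(a) If (12) is feasible, then every consistent system satisfies (2) on $\sigma$.*

*(b) If $\sigma$ is boxed and (12) is infeasible, then a consistent system whose elements are polynomials of degree at most two violates (2) on an edge of $\sigma$.*

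*(c) If (12) is feasible on every simplex and $V\ge0$, then (1) is locally QSR dissipative on $\Omega$ with storage function $V$.*

**Proof.** Write $v=(v_0,v_u,v_y)$ and $\omega=v_y-Sv_u$. Then
$$v^\top Mv=v_0^2\nabla V_\sigma^\top f+v_0\nabla V_\sigma^\top Gv_u+2\omega^\top(v_0h+Jv_u)-v_u^\top Ru'+v_y^\top Q^{-1}v_y,\quad u'=v_u.$$
The elements of a consistent system have independent remainders. So (2) takes the form (3), with
$$\kappa(v)=\|\nabla V_\sigma\|_1\Big(\beta v_0^2+|v_0|\sum_k\mu_k|v_u^{(k)}|\Big)+2|v_0|\sum_a\rho_a|\omega^{(a)}|+2\theta\|\omega\|_1\|v_u\|_1.$$
The maximum of $v^\top Ev$ over $\mathcal E(l)$ is the same expression with $l$ in place of $\|\nabla V_\sigma\|_1$. By (9), the constraints (12) are feasible for some $l$ if and only if they are feasible for $l=\|\nabla V_\sigma\|_1$. Claims (a) and (b) now follow from Theorems 5 and 7.

For (c), consider a trajectory in $\Omega$. The function $V(x(t))$ is absolutely continuous, and its derivative equals $\nabla V_\sigma^\top\dot x$ at almost every time at which $x(t)\in\sigma$. By (a), this derivative is at most $w$. Hence $\int_0^Tw\,dt\ge V(x(T))-V(x(0))\ge-V(x(0))$. ∎

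### 4.2 Analysis via optimization

**Problem 1.** Minimize a convex function of $(Q^{-1},S,R)$ over these matrices, the vertex values of $V$, and the auxiliary variables in (12). The constraints are $Q^{-1}\prec0$, $V\ge0$ at the vertices, and (12) on every simplex.

The matrices $M_j$ and (11) are affine in the design variables, so the constraints are LMIs. For example, fixing $Q=-I$, $S=0$ and $R=\gamma^2I$ and minimizing $\gamma^2$ bounds the $\mathcal L_2$ gain. On a boxed triangulation, Theorem 10(b) shows that no valid test of (2) using the same information on each simplex can accept a pair $(V,w)$ that (12) rejects.

Each simplex contributes at most $\binom{n+1}2\,2^{m+p+mp}$ pairs of LMIs, and a sign is needed only where the corresponding bound is nonzero. If $G$, $h$ and $J$ are affine, there is one pair per edge. Some exponential dependence on the number of uncertain elements should be expected: for $M_0=\dots=M_n$, Definition 1 contains the NP-hard matrix cube problem [19].

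When $G(0)$ or $J(0)$ is nonzero, [1] uses a quadratic storage function on a ball about the origin. Constraints (12) can then be used on the triangulated part. We make no claim of losslessness on the ball.

## 5 Limits of lossless bounds

When the edge property fails, one might hope to recover a lossless bound by adding LMIs for larger faces. No such construction exists.

**Theorem 11.** *For any simplex $\sigma$ and curvature set $\mathcal K$, the following are equivalent.*

*(i) $(\sigma,\mathcal K)$ has the edge property.*

*(ii) The edge LMIs with $\vartheta=1$ are lossless for all $d$ and all $E_1,\dots,E_\nu$.*

*(iii) Some LMI is lossless for $d=10$, $\nu=1$ and $E_1=I$.*

The safe set in (iii) is also that of a matrix with affine off-diagonal elements and independent remainders on the diagonal, since $\kappa(v)=\|v\|_2^2$ in both cases.

The proof builds on the sum-of-squares obstruction of Scheiderer [16], in the analytic form given by Fawzi [17]. The closest earlier result that we know is Fawzi's theorem that separable states in dimension $4\times2$ have no LMI description. That theorem concerns an explicit polynomial cone. Here $q$ has no known formula in general, and its coefficient $E_1$ is fixed.

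**Proof.** Theorem 5(b) gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Appendix B proves (iii)⇒(i). ∎

When one Hessian is worst for all edges at once, the edge property has a simple test.

**Theorem 12.** *Suppose one $H\in\mathcal K$ attains every $\ell_{ij}$. Then the conditions of Theorem 11 hold if and only if there is no two-dimensional face on whose directions $H$ is positive definite.*

**Proof.** By Lemma 2, $q=b_H$, which has Hessian $-H$.

Suppose no such face exists, and let $a$ be affine. Choose a maximizer of $q-a$ in a face of least possible dimension. If that dimension were at least two, the face would have a direction $e\ne0$ with $e^\top He\le0$. Then $q-a$ would be convex along $e$ and would attain its maximum on a smaller face. So the maximum is attained on an edge, and the edge property holds.

Conversely, let $H$ be positive definite on a two-dimensional face $F$, so that $q$ is strictly concave on $F$. Lower the tangent plane of $q|_F$ at the centroid slightly. The result exceeds $q$ on the edges of $F$ but is below $q$ at the centroid. Assigning large values at the other vertices of $\sigma$ gives an affine function that satisfies (7) and contradicts the edge property. ∎

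**Corollary 13.** *Say that $(\sigma,\mathcal K)$ admits lossless LMIs if the conditions of Theorem 11 hold.*

*(a) With $\mathcal K_\infty$, every $n$-simplex admits lossless LMIs if and only if $n\le2$.*

*(b) With $\mathcal K_2$ and $n\ge2$, no $n$-simplex admits lossless LMIs.*

*(c) Let $W\in\mathbb S^n$ have nonnegative elements, and let $\mathcal K_W=\{H:|H_{ab}|\le W_{ab}\}$. Every monotone $n$-simplex admits lossless LMIs with $\mathcal K_W$ if and only if $W$ has at most one positive eigenvalue.*

**Proof.** (a) For $n\le2$, use Theorem 7 and Lemma 8. For $n\ge3$, take $\sigma=\mathrm{co}\{0,e_1,\dots,e_n\}$. The matrix $H=2I-\mathbf 1\mathbf 1^\top\in\mathcal K_\infty$ attains every $\ell_{ij}$ and is positive definite on the directions of $\mathrm{co}\{e_1,e_2,e_3\}$.

(b) Take $H=I$.

(c) Reflections of coordinates preserve $\mathcal K_W$, so we may assume that all coordinates are nondecreasing along the vertices. Then $H=W$ attains every $\ell_{ij}$. If $W$ has at most one positive eigenvalue, it is positive definite on no plane.

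Otherwise $W$ is positive definite on a plane spanned by eigenvectors for its two largest eigenvalues. By the Perron–Frobenius theorem, the first eigenvector can be taken nonnegative. After a small perturbation, the plane contains a vector with positive elements, and hence two independent ones. Extend these to a basis of positive vectors. Its partial sums, together with $0$, are the vertices of a monotone simplex that fails the test in Theorem 12. ∎

Part (c) covers separate bounds for each second derivative, as used in [7]. The bounds of [1] are the case $W=\mathbf 1\mathbf 1^\top$. Part (b) shows that replacing them by a spectral norm bound, a step in the derivations of [1,2,8], removes the structure that makes a lossless LMI possible.

## 6 Example

Let $n\ge1$, $0<\eta\le\frac12$, and
$$\dot x=-x+\eta y^2\mathbf 1+xu,\qquad y=\tfrac1n\mathbf 1^\top x,\qquad \Omega=\mathcal X=[-1,1]^n.$$
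The cube is positively invariant for $|u|\le1-\eta$. The equilibrium $x=\mathbf 1$, $u=1-\eta$, $y=1$ shows that the local gain is at least $\gamma_*=1/(1-\eta)$. The derivative bounds are $\beta=2\eta/n^2$ and $\mu_1=\rho_1=\theta=0$. For gain $\gamma$, inequality (2) is equivalent to
$$\nabla V^\top f+\frac{(\nabla V^\top x)^2}{4\gamma^2}+y^2\le0.\tag{13}$$

*Edge LMIs.* Use the coarsest standard triangulation, $\Delta=1$. Let $\varrho=\|x\|_1/n$ and $V=2\gamma_*\varrho$, so that $\|\nabla V\|_1=2\gamma_*$. On each simplex, $\varrho$ is affine and $\varrho(x_j)=j/n$. Since $|y|\le\varrho\le1$, we have $\nabla V^\top f\le-2\varrho$ at the vertices. By (5) and (6),
$$q\le\tfrac{n^2}2\Big(\sum_j\lambda_j\varrho(x_j)^2-\varrho^2\Big)\le\tfrac{n^2}2\varrho(1-\varrho).$$
For every consistent system, the left side of (13) at $\gamma=\gamma_*$ is therefore at most
$$-2\varrho+2\gamma_*\eta\,\varrho(1-\varrho)+2\varrho^2=-2\gamma_*(1-2\eta)\varrho(1-\varrho)\le0.$$
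By Theorem 10, Problem 1 returns exactly $\gamma_*$.

*The constraints of [1].* The corner $\mathbf 1$ is a vertex of every triangulation of the cube. At this vertex, constraint (14d) of [1] implies (13) with the additional term $\frac n2l\beta c_j$. Here $c_j>0$ is their geometric constant and $l\ge\|\nabla V\|_1$. With $s=\nabla V^\top\mathbf 1\le l$, this reads
$$-(1-\eta)s+\frac{\eta c_j}n\,l+\frac{s^2}{4\gamma^2}+1\le0.$$
Thus $s>0$, and $s^2/(4\gamma^2)+1\ge s/\gamma$ gives
$$1/\gamma\le1-\eta-\eta c_j/n.$$
So these constraints attain $\gamma_*$ on no triangulation. On the coarsest standard triangulation, $c_j=2n$. For $\eta=\frac14$ they then give $\gamma\ge4$, while the exact gain is $4/3$. For $\frac13\le\eta\le\frac12$ they are infeasible.

## 7 Conclusion

Given vertex values and one second-derivative bound per function, the dissipation inequality for a CPA storage function can be imposed without loss by LMIs on the edges of any boxed simplex. This covers all planar triangulations and the usual ones in higher dimensions. Wherever the edge property fails, no LMI is lossless for general $10\times10$ inequalities, and the edge LMIs remain accurate within a factor $2n/(n+1)$ in the derivative bounds.

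Two questions remain open. We have proved only that being boxed is sufficient, and we do not have a geometric description of all simplices with the edge property for $\mathcal K_\infty$. We also do not know the smallest matrix size that can replace $10$ in Theorem 11.

## Appendix A. Bisection refinement

Maubach's rule acts on an ordered simplex $[x_0,\dots,x_n]$ with a tag $k$, initially $k=n$. With $z=\frac12(x_0+x_k)$, the children are
$$[x_0,\dots,x_{k-1},z,x_{k+1},\dots,x_n]\quad\text{and}\quad[x_1,\dots,x_k,z,x_{k+1},\dots,x_n].$$
They have tag $k-1$, and tag $0$ is reset to $n$.

**Proof of Lemma 8(c).** Translations, permutations of coordinates, and nonzero scalings of coordinates preserve boxed simplices and commute with the rule. Let $p_j=e_1+\dots+e_j$, with $p_0=0$, and
$$T_k=[p_0,\dots,p_k,\tfrac12p_{k+1},\dots,\tfrac12p_n].$$
Up to these maps, a standard simplex is $T_n$. The first child of $T_k$ is $T_{k-1}$. The second child is carried to $T_{k-1}$ by
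$$x\mapsto(x^{(2)},\dots,x^{(k)},1-x^{(1)},x^{(k+1)},\dots,x^{(n)}).$$
Also $T_0=\frac12T_n$. It therefore suffices to show that each $T_k$ is boxed.

Let $z\in T_k$, and let $F$ be the smallest face containing it. If $F$ uses only vertices $p_i$ with $i\le k$, or only vertices $\frac12p_j$ with $j>k$, then $F$ is monotone. Otherwise $z=tz'+(1-t)z''$, where $z'=\sum_{i\le k}\pi_ip_i$ and $z''$ are convex combinations of the two kinds of vertices of $F$.

Let $i$ be the largest index with $\pi_i+\dots+\pi_k\ge\frac12$. Then $\pi_i>0$, so $p_i\in F$. Let $\frac12p_j$ be the last vertex of $F$. The first $k$ coordinates of $z''$ equal $\frac12$, and the remaining coordinates of $z'$ vanish. Hence

- $z^{(a)}\in[\frac12,1]$ for $a\le i$,
- $z^{(a)}\in[0,\frac12]$ for $i<a\le j$, and
- $z^{(a)}=0$ for $a>j$.

That is, $z\in\mathrm{box}(p_i,\frac12p_j)$. ∎

## Appendix B. Necessity of the edge property

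We use four standard facts about semialgebraic sets [21]. First-order definitions preserve semialgebraicity. Semialgebraic choice functions exist. Semialgebraic maps do not increase dimension. A semialgebraic function on an open set is analytic outside a closed semialgebraic set of smaller dimension.

The next lemma passes sums of squares through a rescaling limit. It is a variant of the arguments in [16,17], using the space of lowest-order terms from [23].

**Lemma 14.** *Let $U$ be a finite-dimensional space of analytic functions of $(z,w)$ on a product of open balls, the first centered at $z=0$. The variable $w$ may be absent. There is a finite-dimensional space $U'$ of polynomials in $z$, with coefficients analytic in $w$, that has the following property. If each $g_\epsilon$ is a sum of squares from $U$, and $g_\epsilon(\epsilon z,w)\to g(z,w)$ pointwise as $\epsilon\to0^+$, then $g$ is a sum of squares from $U'$.*

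**Proof.** Filter $U$ by order of vanishing along $z=0$. By analyticity, nonzero elements have finite order. Choose a basis $u_i$ adapted to this filtration, with orders $o_i$. The lowest-order parts $u_i'$ are linearly independent, and
$$u_i^\epsilon(z,w):=\epsilon^{-o_i}u_i(\epsilon z,w)\to u_i'(z,w).$$
Write $g_\epsilon(\epsilon z,w)=(u^\epsilon)^\top\Gamma_\epsilon u^\epsilon$ with $\Gamma_\epsilon\succeq0$. Evaluating at finitely many points where the vectors $u'$ form a basis shows that $\Gamma_\epsilon$ stays bounded. A limit point $\Gamma\succeq0$ gives $g=(u')^\top\Gamma u'$. Take $U'=\mathrm{span}\{u_i'\}$. ∎

Call a family of functions *uniform* at a point if, on one neighborhood of that point, all its members are sums of squares from one finite-dimensional space of analytic functions. Positive multiples of members may be added to a uniform family.

**Proof of (iii)⇒(i) in Theorem 11.** Suppose (iii) holds and the edge property fails. Let $\mathcal S$ be the set of affine maps $N:\sigma\to\mathbb S^{10}$ with $N\succeq qI$ on $\sigma$. By (iii) and (4), $\mathcal S$ is a projection of the feasible set of an LMI. We will deduce that the Motzkin polynomial is a sum of squares.

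*Step 1: a curved piece of the concave envelope.* Let $\hat q$ be the infimum of the affine majorants of $q$ on $\sigma$. It is concave, and each $N\in\mathcal S$ satisfies $N\succeq\hat qI$. It is semialgebraic because $\hat q(x)=\inf_{N\in\mathcal S}N_{11}(x)$.

Choose an affine $a$ that contradicts the edge property. Let $F$ be a face of least dimension $k$ on which $q-a$ takes a positive value. Then $k\ge2$, and $q\le a$ on the relative boundary of $F$. Identify the affine hull of $F$ with $\mathbb R^k$.

By continuity of $q$ and compactness, any affine $N$ with $N\succ qI$ on $F$ extends to a member of $\mathcal S$: assign a large multiple of $I$ to the other vertices. In particular, every affine majorant of $q$ on $F$ also majorizes $\hat q$ on $F$.

We now use the contact argument behind the Aleksandrov maximum principle. For each small $g\in\mathbb R^k$, the function $q-a-g^\top x$ attains its maximum over $F$ at an interior point $x_g$. Thus an affine function with gradient $\nabla a+g$ majorizes $\hat q$ on $F$ and equals $q$ at $x_g$. Since $q$ plus a quadratic is convex, some quadratic touches $q$ from below at $x_g$. The function $\hat q|_F$ lies between these two, so it is differentiable at $x_g$ with gradient $\nabla a+g$.

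The semialgebraic map $\nabla(\hat q|_F)$ therefore has an image with nonempty interior. The points where $\hat q|_F$ is not analytic contribute an image of dimension less than $k$. By Sard's theorem and concavity, there is a nonempty open set $O\subset F$ on which $\hat q|_F$ is analytic with negative definite Hessian.

*Step 2: sums of squares.* This step is the factorization argument of [20]. Write $\mathcal S=\{N_\xi:\mathcal L(\xi)\succeq0\}$, with $N_\xi$ and $\mathcal L(\xi)$ affine in $\xi$. After restricting to the affine hull of the feasible set and removing a common kernel, we may assume strict feasibility [22]. Append a constant diagonal block $1$ to $\mathcal L$. For each $(x,v)\in F\times\mathbb R^{10}$, semidefinite duality gives a square matrix $Y(x,v)$ with
$$v^\top\big(N_\xi(x)-\hat q(x)I\big)v=\mathrm{tr}\big(Y(x,v)^\top\mathcal L(\xi)Y(x,v)\big)\qquad\text{for all }\xi.$$
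Choose $Y$ semialgebraic. It is analytic near some $(x_*,v_*)$ with $x_*\in O$ and $v_*\ne0$. For feasible $\xi$, the right side is $\|\mathcal L(\xi)^{1/2}Y\|_{\mathrm F}^2$. So the functions $v^\top(N-\hat qI)v$, for $N\in\mathcal S$, are uniform at $(x_*,v_*)$.

These functions are homogeneous in $v$, and $\mathcal S$ is invariant under orthogonal conjugation, so we may take $v_*=e_1$. Choose affine coordinates on $F$ in which $x_*=0$ and
$$\psi(x):=\hat q(0)+\nabla\hat q(0)^\top x-\hat q(x)=\|x\|_2^2+O(\|x\|_2^3).$$
Since $\psi$ is convex and $F$ is bounded, $\psi\ge c\|x\|_2^2$ on $F$ for some $c>0$. By the extension property in Step 1, the family
$$v^\top(A(x)+\psi(x)I)v,\qquad A\text{ affine},\quad A+\psi I\succ0\text{ on }F,\tag{B.1}$$
is uniform at $(0,e_1)$.

*Step 3: rescaling the state.* Let $A$ be affine with $A(x)+\|x\|_2^2I\succ0$ on $\mathbb R^k$. For small $\epsilon$,
$$A(z)+\epsilon^{-2}\psi(\epsilon z)I\succ0\qquad\text{whenever }\epsilon z\in F.$$
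Outside a fixed large ball this follows from $\psi\ge c\|x\|_2^2$, and inside it from uniform convergence. Hence $g_\epsilon=v^\top(A(x/\epsilon)+\epsilon^{-2}\psi(x)I)v$ is a positive multiple of a member of (B.1).

Apply Lemma 14 with $z=x$. Then take $A$ to depend only on the first two coordinates, and set the others to zero. It follows that
$$v^\top(A(x)+\|x\|_2^2I)v,\qquad A\text{ affine},\quad A+\|x\|_2^2I\succ0\text{ on }\mathbb R^2,\tag{B.2}$$
is uniform at $(0,e_1)$.

*Step 4: rescaling part of $v$.* Index the ten elements of $v$ by the exponents $\alpha\in\mathbb N_0^2$ with $|\alpha|\le3$, in order of increasing degree. Let $T_\epsilon=\mathrm{diag}(I_6,\epsilon I_4)$. If $A$ is affine and $A+\|x\|_2^2T_0\succ0$ on $\mathbb R^2$, then $T_\epsilon^{-1}AT_\epsilon^{-1}$ is admissible in (B.2). At the vector $T_\epsilon v$, its form equals $v^\top(A+\|x\|_2^2T_\epsilon^2)v$. Lemma 14, with $z$ the last four elements of $v$, shows that
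$$v^\top(A(x)+\|x\|_2^2T_0)v,\qquad A\text{ affine},\quad A+\|x\|_2^2T_0\succ0\text{ on }\mathbb R^2,\tag{B.3}$$
is uniform at $(0,e_1)$.

*Step 5: nonnegative sextics.* A reduction to nonnegative sextics is also used, for different sets, in [24]. Let $\chi(x)=(x^\alpha)_{|\alpha|\le3}$ and
$$\Phi(x,v)=\sum_{|\alpha|\le2}\ \sum_{a=1}^2\big(v_{\alpha+e_a}-x^{(a)}v_\alpha\big)^2.$$
Then $\Phi=v^\top(A_0(x)+\|x\|_2^2T_0)v$ for an affine $A_0$. It vanishes exactly when $v$ is a multiple of $\chi(x)$.

Let $P=\chi^\top\Gamma\chi$, with $\Gamma\in\mathbb S^{10}$, be any nonnegative polynomial of degree at most six, and let $\delta>0$. We claim that, for some $t>0$,
$$t\Phi(x,v)+v^\top(\Gamma+\delta I)v>0\qquad\text{for all }x\in\mathbb R^2,\ v\ne0.\tag{B.4}$$
Otherwise, along a sequence $t\to\infty$, there are points $x_t$ and unit vectors $v_t\to v$ with $\Phi(x_t,v_t)\to0$ and $v^\top\Gamma v\le-\delta$. After passing to a subsequence, one of two cases holds.

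- If $x_t\to x$, then $v$ is a multiple of $\chi(x)$.
- If $\|x_t\|_2\to\infty$ and $x_t/\|x_t\|_2\to e$, then $v_\alpha=0$ for $|\alpha|\le2$. Also, $(v_{\alpha+e_1},v_{\alpha+e_2})$ is a multiple of $e$ for each $|\alpha|=2$. Hence $v$ is a multiple of $\lim_{s\to\infty}s^{-3}\chi(se)$.

In both cases $P\ge0$ gives $v^\top\Gamma v\ge0$, a contradiction. This proves (B.4).

The form in (B.4) is a positive multiple of a member of (B.3). Substitute $v=\chi(x)$, noting that $\chi(0)=e_1$. The family $P+\delta\|\chi\|_2^2$, over all such $P$ and $\delta$, is therefore uniform at $x=0$.

Finally, let $P_0(s,t)=s^4t^2+s^2t^4-3s^2t^2+1$. This is the Motzkin polynomial, which is nonnegative but is not a sum of squares of polynomials [21]. Apply Lemma 14 to $g_\epsilon(x)=P_0(x/\epsilon)+\epsilon\|\chi(x)\|_2^2$. Since $g_\epsilon(\epsilon z)\to P_0(z)$, the lemma makes $P_0$ a sum of squares of polynomials. This contradiction completes the proof. ∎
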